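\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\GAP}{\mathsf{GAP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Quadratic Width Dependence Is Optimal for\\ Matrix-Vector Algorithms in Symmetric Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
The primal-dual framework of Zheng, Varvitsiotis, Tan and Lin tests the feasibility of a symmetric cone program in $O(\log r/\delta^2)$ iterations. Here $r$ is the rank of the cone of the ``hard'' constraints, and $\delta$ is the permitted violation divided by the width. For several particular families of ``easy'' constraints, the dependence on $\delta$ has been reduced to $1/\delta$ or less. We prove that in general it cannot be reduced by any algorithm that accesses the hard constraints through matrix-vector products. This holds even if the algorithm knows the easy constraints, has unlimited computing power, and makes $B$ products in parallel per round.

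Deterministic algorithms need $\Omega(\log r/\delta^2)$ rounds over every symmetric cone of rank $r\ge (B/\delta)^C$, where $C$ is a constant. Randomized algorithms need $\Omega(1/\delta^2)$ rounds over a single second-order cone of dimension polynomial in $B/\delta$. Both bounds match the framework up to a constant factor. The easy constraints form one fixed linear matrix inequality of order polynomial in $B$, $1/\delta$ and $\log r$. Linear inequalities suffice if the instances may have quasi-polynomial size. As an application, we show that the affine-invariant rate of the Frank--Wolfe method is optimal among first-order methods already for least squares in polynomial dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{symmetric cone program} (SCP) optimizes a linear function subject to inequalities with respect to symmetric cones. Linear, second-order cone and semidefinite programs are special cases. The constraints often fall into two groups:
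\begin{equation}\label{eq:scp}\tag{SCP}
\begin{aligned}
\min\quad & b^Ty\\
\text{s.t.}\quad & \textstyle\sum_j a_jy_j\succeq_{\cK} c &&\text{(hard constraints)}\\
& \textstyle\sum_j a'_jy_j\succeq_{\cK'} c' &&\text{(easy constraints).}
\end{aligned}
\end{equation}
One is willing to optimize over the easy constraints many times, but wants to touch the hard constraints only through cheap, parallelizable operations.

Zheng, Varvitsiotis, Tan and Lin~\cite{ZVTL} gave a framework of this kind for all symmetric cones, extending those for linear programs~\cite{PST} and semidefinite programs~\cite{AK}. Suppose that $\cK$ has rank $r$, that $R$ bounds the trace of primal solutions, and that the slack in the hard constraints has norm at most $\rho$, the \emph{width}. Their Theorem~2 tests a guess $\alpha$ for the optimal value, to relative error $\eps$, in
\begin{equation}\label{eq:upper}
\Big\lceil \frac{4\ln r}{\delta^2}\Big\rceil \text{ iterations},\qquad\text{where }\ \delta=\frac{\eps\alpha}{R\rho}.
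\end{equation}
An iteration applies the hard constraint map once, applies its adjoint once, and optimizes one linear function over the easy constraints. Apart from the width, the bound does not depend on the easy constraints.

The exponent $2$ in~\eqref{eq:upper} may look like the price of using only linear optimization. With proximal steps, $\tilde O(1/\delta)$ iterations suffice when the easy constraints describe a ball or a simplex~\cite{Nes,Nem04}, or the trace-one slice of any symmetric cone~\cite{BLLV}. For linear hard constraints over a ball or a simplex, even $\tilde O(\delta^{-2/3})$ products suffice~\cite{KOS}. This leads to the following question.
\begin{center}
\parbox{400pt}{\centering\emph{If arbitrary computations with the easy constraints are free, can every SCP be solved with $\tilde O(1/\delta)$ products with the hard constraints?}}
\end{center}

We show that the answer is no, and that~\eqref{eq:upper} cannot be improved by more than a constant factor. Our algorithms may make $B$ products in parallel in each round. In Section~\ref{sec:det} we prove that deterministic algorithms need $\Omega(\log r/\delta^2)$ rounds, over every symmetric cone $\cK$ of rank $r\ge(B/\delta)^C$. In Section~\ref{sec:rand} we prove that randomized algorithms need $\Omega(1/\delta^2)$ rounds when $\cK$ is one second-order cone of polynomial dimension. This matches~\eqref{eq:upper}, since that cone has rank two. For the positive semidefinite (PSD) cone of order $r\ge (B/\delta)^C$, our randomized bound is $\Omega(\delta^{-2}\log r/\log N)$, where $N=B\delta^{-2}\log_2 r$.

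In these results the easy constraints are a linear matrix inequality of order $N^{O(1)}$, fixed before the algorithm is chosen. Hence a factor subpolynomial in the input size cannot buy a smaller exponent of $1/\delta$. The first two results also hold with $N^{O(\log N)}$ linear inequalities as easy constraints, where the second-order cone now has dimension $N^{O(\log N)}$. In particular, the deterministic bound applies to linear programs.

The main step, in Section~\ref{sec:set}, is to construct a small easy set that carries exponentially many long chains of linear functionals, each nearly non-increasing at every point of the set. The hard constraints then hide one of the chains. Near-monotonicity keeps the width constant regardless of the length of the chain, and an algorithm can uncover at most one link per round.

Section~\ref{sec:app} gives two applications: tight lower bounds for constrained least squares, and for the distance to a convex set that is given as a linear image of a known set. Our bounds concern the general framework. They do not apply to the two geometric problems solved in~\cite{ZVTL}, where the easy set is essentially a ball.

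\medskip\noindent{\bf Related work.}
Klein and Young~\cite{KY} proved that the iteration bounds of multiplicative weights for packing and covering are optimal among Dantzig--Wolfe-type algorithms, which rely on a linear optimization oracle. Their instances are games over a simplex, which the methods above solve faster.

For unrestricted matrix-vector algorithms, the classical lower bound is $\Omega(1/\delta)$, over Euclidean balls~\cite{Nem92,OX}. For games over a simplex, the bound $\tilde\Omega(\delta^{-2/3})$ is due to Kornowski and Shamir~\cite{KS} for deterministic algorithms, and to Wu and Fang~\cite{WF} for randomized ones. Diakonikolas and Kornowski~\cite{DK} proved a deterministic bound $\Omega(\eps^{-1}\log\eps^{-1})$ for packing and covering with relative error $\eps$. We know of no earlier bound for our model with an exponent above~$1$. Guzm\'an and Nemirovski~\cite{GN} showed that smooth convex minimization over the cube cannot be accelerated, up to a logarithmic factor; see~\cite{DG} for parallel and randomized algorithms. Their hard functions are smoothed maxima accessed through a local oracle, and give no lower bound for matrix-vector products.

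Several of our tools are borrowed. Chains of rank-one terms chosen orthogonal to past queries are standard~\cite{Nem92,KS}. Sections of a cube are used for this choice in~\cite{DK}, and our sign matrix plays the role of the random matrix of~\cite{KY}. The use of low-degree polynomials to control locally consistent distributions is inspired by no-signaling proofs~\cite{KRRo}, which Kalai, Raz and Regev~\cite{KRRe} applied to the space complexity of linear programming. Bias reduction by expander walks is due to Rozenman and Wigderson (see~\cite{TS}). The passage from exact to noisy products follows Simchowitz, El Alaoui and Recht~\cite{SER}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symmetric cones}

We need only the following facts~\cite{FK}. A symmetric cone $\cK$ of rank $r$ lies in a Euclidean Jordan algebra $\cJ$ with identity $e$ and inner product $\bullet$. Each $x\in\cJ$ has $r$ real eigenvalues, and $x\in\cK$ if and only if $\lambda_{\min}(x)\ge0$. The largest absolute value of an eigenvalue is a norm $\|x\|_\infty$. Adding $te$ to $x$ adds $t$ to every eigenvalue. A \emph{Jordan frame} consists of $r$ elements, and the eigenvalues of a linear combination of them are its coefficients. For the second-order cone $\mathcal{Q}^{M+1}$, the eigenvalues of $(v;v_0)\in\R^M\times\R$ are $(v_0\pm\|v\|_2)/\sqrt2$.

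\subsection{The matrix-vector model}\label{sec:model}

An \emph{easy set of size $r'$} is a set $\cP=\pi(\cC)\subset\R^m$, where $\pi$ is an affine map and $\cC$ is a bounded set defined by a strictly feasible linear matrix inequality of order $r'$. It is \emph{polyhedral} if this inequality is diagonal, that is, a system of $r'$ linear inequalities. For a linear map $A:\R^m\to\cJ$, put
\[
\val(A)=\max_{y\in\cP}\lambda_{\min}(Ay).
\]
\begin{center}
\fbox{\begin{minipage}{.9\linewidth}
{\bf Problem $\GAP(\delta)$.} Given $A$ with $\|Ay\|_\infty\le1$ for all $y\in\cP$, decide whether $\val(A)\ge0$ or $\val(A)<-\delta$, under the promise that one of the two holds.
\end{minipage}}
\end{center}
An algorithm knows $\cK$, $\cC$ and $\pi$, and may compute without limit. In each \emph{round} it submits at most $B$ queries, chosen from the answers of earlier rounds. A \emph{right query} is any $y\in\R^m$ and returns $Ay$. A \emph{left query} is any $p\in\cJ$ and returns $A^*p$. Answers are exact. A randomized algorithm must be correct with probability at least $2/3$ on every input that satisfies the promise.

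This problem is a special case of the feasibility test of~\cite{ZVTL}. Given $R,\rho,\alpha,\eps>0$, let $\delta=\eps\alpha/(R\rho)$ and consider
\[
\min\big\{Rz:\ \rho A\pi(\mu)+(z-\alpha/R)\,e\succeq_\cK0,\quad \mu\in\cC,\quad z\ge\alpha/R\big\},
\]
with the first constraint hard and the others easy. The variable $z$ has coefficient $e$ in the hard constraint, a coefficient in the cone in the easy constraints, and cost $R$. This is the standing assumption of~\cite{ZVTL}. A point that satisfies the easy constraints and has value at most $\alpha$ has $z=\alpha/R$, so the width is at most $\rho$. Moreover,
\[
\OPT=\alpha+R\rho\max\{0,-\val(A)\},
\]
so the two cases of $\GAP(\delta)$ are $\OPT=\alpha$ and $\OPT>(1+\eps)\alpha$. A product with the data of the hard constraint, including its constant term, costs one query to $A$. Therefore our lower bounds apply to the feasibility test, and by~\eqref{eq:upper}, $\GAP(\delta)$ is solved deterministically in $2\lceil4\ln r/\delta^2\rceil$ rounds with $B=1$.

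\subsection{Gaussian matrices}

A standard Gaussian vector in $\R^M$ has norm at most $2\sqrt M$, except with probability $\exp(-M/2)$. If $M\ge16L$, an $M\times L$ matrix with independent $\mathcal N(0,1/M)$ entries has all singular values in $[\frac12,\frac32]$, except with probability $2\exp(-M/32)$~\cite[Theorem II.13]{DS}. If $\mathcal L_\nu$ is the density of $\mathcal N(\nu,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$, then under the latter law
\begin{equation}\label{eq:lr}
\E\,\mathcal L_\nu\mathcal L_{\nu'}=\exp(\ip{\nu}{\nu'}/\sigma^2).
\end{equation}
The Kullback--Leibler (KL) divergence between $\mathcal N(\nu,\sigma^2I)$ and $\mathcal N(\nu',\sigma^2I)$ is $\|\nu-\nu'\|_2^2/(2\sigma^2)$. The next lemma is a rectangular form of an argument in~\cite{SER}.

\begin{lemma}\label{lem:noisy}
Let $X=S+\sigma G$, where $S$ is fixed and $G$ has independent standard Gaussian entries. Consider an algorithm whose right queries are orthonormal and whose left queries are orthonormal. Its interaction with $X$ can be simulated in the same rounds, without knowing $S$, from the answers $Sy+\sigma\xi$ and $S^Tp+\sigma\xi$, where each $\xi$ is a fresh standard Gaussian vector.
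\end{lemma}

\begin{proof}
Treat the queries one at a time. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the earlier left and right queries, respectively. We maintain that, given the past, $\Pi G\Pi'$ is a standard Gaussian map between these complements. For a new right query $y$, the vector $(I-\Pi)Xy$ is determined by the earlier left answers. The remainder $\Pi Xy=\Pi Sy+\sigma\Pi G\Pi'y$ has the law of $\Pi(Sy+\sigma\xi)$, which the simulator can compute. It is independent of $\Pi G(\Pi'-yy^T)$, so the invariant persists. Left queries are symmetric.
\end{proof}

\section{An easy set with many monotone chains}\label{sec:set}

If size did not matter, we would take the set of probability distributions on words of length $T$ over $q$ letters. For a fixed word $\omega$, the probability of agreeing with $\omega$ in the first $s$ letters is a linear functional, and it is non-increasing in $s$. But this set has size $q^T$, so a lower bound of $T$ rounds over it is compatible with an upper bound of $\mathrm{polylog}(r')/\delta$.

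We therefore replace agreement of prefixes by agreement of short fingerprints, and replace distributions by a moment relaxation. Near-monotonicity must hold on the whole relaxation. So we need a fingerprint whose error bound has a small sum-of-squares proof.

\medskip\noindent{\bf Certificates.}
We work with real functions on $\F_2^n$, whose characters are the functions $(-1)^{\lambda(x)}$ for linear forms $\lambda$. For a set $\Gamma$ of characters, let $\Sigma(\Gamma)$ be the cone of sums of squares of functions in the span of $\Gamma$. A \emph{certificate} for $f$ is a list $\Gamma_1,\dots,\Gamma_l$ with $f\in\Sigma(\Gamma_1)+\dots+\Sigma(\Gamma_l)$. Its \emph{size} is $\sum_i|\Gamma_i|$, and it is \emph{linear} if each $\Gamma_i$ is a group. We use four rules, all of which respect linearity.
\begin{itemize}
\item A non-negative function of $t$ linear forms has a linear certificate of size at most $2^t$. Indeed, its square root is a function of the same forms.
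\item Sizes add under sums and at most multiply under products, as $\Sigma(\Gamma)\Sigma(\Gamma')\subseteq\Sigma(\Gamma\Gamma')$.
\item Setting some variables to zero does not increase the size.
\item A certificate for $f$ also certifies every translate $f(\cdot+\omega)$, since translation only changes the signs of characters.
\end{itemize}
The last rule will let one small set serve exponentially many chains.

\begin{lemma}\label{lem:finger}
Let $n\ge2$ and $0<\eta\le\frac12$. There is a function $\beta:\F_2^n\to[0,1]$ with $\beta(0)=1$ such that $\beta$ and each of the functions
\[
\ind{x_j=1}\,(\eta-\beta(x)),\qquad j\in[n],
\]
have certificates of size $(n/\eta)^{O(1)}$. For another choice of $\beta$, the same holds with linear certificates of size $(n/\eta)^{O(\log n)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: polynomial fingerprints.}
Fix $\eta_0\in(0,\frac12]$ and integers $h\ge2$ and $d$ with $h^d\ge n$. Let $\F$ be the smallest field of characteristic two with $|\F|\ge dh/\eta_0$. Choose $I\subseteq\F$ with $|I|=h$, and identify $[n]$ with a subset of $I^d$. Let $P_x$ be the polynomial of degree less than $h$ in each variable that equals $x_j$ at $j\in[n]$ and vanishes on the rest of $I^d$. The map $x\mapsto P_x$ is $\F_2$-linear. Define
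\[
\gamma(x)=\Pr_{z\in\F^d}[P_x(z)=0].
\]
Then $\gamma(0)=1$, and $\gamma$ has a linear certificate of size at most $|\F|^{d+1}$.

Fix $j=(j_1,\dots,j_d)\in[n]$. For $i\in[d]$ and $z_1,\dots,z_{i-1}\in\F$, consider the univariate polynomial $u=P_x(z_1,\dots,z_{i-1},\,\cdot\,,j_{i+1},\dots,j_d)$. If $u(j_i)\neq0$, then $u$ has fewer than $h$ roots. Hence
\[
\ind{u(j_i)=0}+\frac{\eta_0}{d}-\Pr_{z_i}[u(z_i)=0]\ \ge\ 0 .
\]
The left side depends on $x$ only through the $h$ coefficients of $u$, so it has a linear certificate of size at most $|\F|^h$. Average over $z_1,\dots,z_{i-1}$ and sum over $i$. The sum telescopes to $\ind{x_j=0}+\eta_0-\gamma$. Multiplying by $\ind{x_j=1}$ shows that
\begin{equation}\label{eq:base}
\ind{x_j=1}(\eta_0-\gamma)\ \text{ has a linear certificate of size at most }2d|\F|^{d+h}.
\end{equation}
Taking $\beta=\gamma$ with $\eta_0=\eta$, $h=2$ and $d=\lceil\log_2n\rceil$ proves the second assertion.

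For the first, take $\eta_0=\frac15$, $h=\max\{2,\lceil\sqrt{\log_2n}\rceil\}$ and $d=\lceil\log_hn\rceil$. Then $d\le h^2$, so $|\F|\le10h^3\le h^7$. Also $h^d\le hn$ and $h^h\le2^{h^2}\le n^4$. Thus all the sizes above are $n^{O(1)}$. It remains to reduce the error from $\frac15$ to $\eta$.

\emph{Step 2: amplification.}
The indicator of $0\in\F$ is the average of the additive characters of $\F$. So $\gamma=\frac1K\sum_{l=1}^K\chi_l$ for a list of $K=|\F|^{d+1}$ characters of $\F_2^n$. Listing each twice if necessary, we may assume that $K$ is a square. Let $J$ be the $K\times K$ matrix with all entries $1/K$. A fixed power of the Margulis--Gabber--Galil expander~\cite[Section 8]{HLW} gives a symmetric stochastic matrix $H$, with at most $\Delta=O(1)$ nonzero entries per row, such that $H'=H-J$ has operator norm at most $\frac15$. With $D(x)=\mathrm{diag}(\chi_l(x))$, define
\[
v_0=\mathbf 1/\sqrt K,\qquad v_{i+1}=HDHv_i,\qquad \beta=\|v_t\|_2^2,\quad\text{where } t=\lceil\log_2(1/\eta)\rceil .
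\]
Then $0\le\beta\le1$ and $\beta(0)=1$. Each coordinate of $v_i$ involves at most $\Delta^{2i}$ characters. Let $\Gamma_i$ consist of the characters occurring in $v_i$, together with their products with each $\chi_l$. Then $|\Gamma_i|\le K(K+1)\Delta^{2i}$, and $\|v_i\|_2^2\in\Sigma(\Gamma_i)$. In particular, $\beta$ has a certificate of the required size.

Write $f\lesssim g$ if $g-f\in\Sigma(\Gamma_i)$. A positive semidefinite quadratic form with constant coefficients, evaluated on functions in the span of $\Gamma_i$, lies in $\Sigma(\Gamma_i)$. Hence, for vectors with coordinates in this span and a constant matrix $Y$,
\[
\|Yw\|_2^2\lesssim\|Y\|^2\|w\|_2^2,\qquad \|w_1+w_2+w_3\|_2^2\lesssim3\big(\|w_1\|_2^2+\|w_2\|_2^2+\|w_3\|_2^2\big).
\]
Also $\|Dw\|_2^2=\|w\|_2^2$ identically. Since $JDJ=\gamma J$, we have
\[
v_{i+1}=J(\gamma v_i)+J(DH'v_i)+H'(DHv_i),
\]
and the three vectors in parentheses have coordinates in the span of $\Gamma_i$. Therefore $\|v_{i+1}\|_2^2\lesssim3(\gamma^2+\frac2{25})\|v_i\|_2^2$. Now write
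\begin{align*}
\tfrac12\|v_i\|_2^2-\|v_{i+1}\|_2^2
={}&\Big(3(\gamma^2+\tfrac2{25})\|v_i\|_2^2-\|v_{i+1}\|_2^2\Big)\\
&+3(\tfrac15-\gamma)(\tfrac15+\gamma)\|v_i\|_2^2+\tfrac7{50}\|v_i\|_2^2 .
\end{align*}
After multiplication by $\ind{x_j=1}$, each of the three terms has a certificate of size $n^{O(1)}\Delta^{2i}$. For the second term this uses~\eqref{eq:base}. The lemma follows from $\Delta^{2t}=\eta^{-O(1)}$ and the identity
\[
\eta-\beta=(\eta-2^{-t})+\sum_{i=0}^{t-1}2^{i+1-t}\big(\tfrac12\|v_i\|_2^2-\|v_{i+1}\|_2^2\big).\qedhere
\]
\end{proof}

\medskip\noindent{\bf The easy set.}
The following proposition contains everything that the lower bounds use about the construction.

\begin{proposition}\label{prop:set}
Fix a constant $C_0$, and let $2\le T\le N$ with $T$ an integer. There are a number $W\ge1$, an integer $q\ge(NW)^{C_0}$, an easy set $\cP\subset\R^m$ with $m\le qW$, and vectors $g_0^\omega,\dots,g_T^\omega\in\R^m$ for each word $\omega\in[q]^T$, with the following properties.
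\begin{enumerate}
\item[(P1)] The vector $g_0^\omega=g_0$ is a fixed coordinate vector, and $\ip{g_0}{y}=1$ on $\cP$. The other coordinates are partitioned into blocks $(s,a)\in[T]\times[q]$. For $s\ge1$, the vector $g_s^\omega$ depends only on $\omega_1,\dots,\omega_s$, is supported on block $(s,\omega_s)$, and has $\|g_s^\omega\|_2\le1$.
\item[(P2)] For every $\omega$ there is $y^\omega\in\cP$ with $\ip{g_s^\omega}{y^\omega}=1$ for all $s$.
\item[(P3)] For all $\omega$, $s\in[T]$ and $y\in\cP$, we have $0\le\ip{g_s^\omega}{y}\le\ip{g_{s-1}^\omega}{y}+1/T$.
\item[(P4)] Every $y\in\cP$ has $\|y\|_1\le W$.
\end{enumerate}
The numbers $q$ and $W$ and the size of $\cP$ are $N^{O(1)}$. Alternatively, $\cP$ can be taken polyhedral, with these three quantities $N^{O(\log N)}$.
\end{proposition}

\begin{proof}
Let $q=2^b$, with $b$ chosen below, and identify $[q]$ with $\F_2^b$. Take $\beta$ from Lemma~\ref{lem:finger} with $n=Tb$ and $\eta=1/T$. Write $x\in\F_2^n$ as a word $(x^1,\dots,x^T)$, and put
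\[
\beta_s(x)=\beta(x^1,\dots,x^s,0,\dots,0),\qquad f_0=1,\qquad f_s=\ind{x^s=0}\,\beta_{s-1}.
\]
We have $f_0+\eta-f_1=\eta+\ind{x^1\ne0}$. For $s\ge2$, we have $f_{s-1}=\ind{x^{s-1}=0}\beta_{s-1}$, and so
\[
f_{s-1}+\eta-f_s=\eta\,\ind{x^{s-1}=0}+\ind{x^{s-1}\ne0}(\eta-\beta_{s-1})+\ind{x^s\ne0}\beta_{s-1}.
\]
The middle term is the sum, over the $b$ bit positions $j$ of the letter $x^{s-1}$, of
\[
\ind{j\text{ is the first nonzero bit of }x^{s-1}}\cdot\ind{x_j=1}(\eta-\beta_{s-1}).
\]
Thus Lemma~\ref{lem:finger} and the four rules give certificates for $f_s$ and for $f_{s-1}+\eta-f_s$.

Let $\Lambda_s$ be the Fourier support of $\beta_{s-1}$. Its cardinality is at most the square of the certificate size of $\beta$. For each $s$ and $\chi\in\Lambda_s$, one group of order at most $2q$ certifies all the functions $\ind{x^s=a}(1\pm\chi)$, $a\in[q]$. Concatenate these groups and the certificates for all $f_s$ and $f_{s-1}+\eta-f_s$ into one list $\Gamma_1,\dots,\Gamma_l$. There is a number $W=(Tb)^{O(1)}$ such that the list has size at most $qW$ and $1+\sum_s|\Lambda_s|\le W$. With linear certificates, $W=(Tb)^{O(\log(Tb))}$.

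Let $\cC$ be the set of linear functionals $\mu$ on the span of $\bigcup_i\Gamma_i\Gamma_i$ that satisfy
\[
\mu(1)=1,\qquad \big(\mu(\chi\chi')\big)_{\chi,\chi'\in\Gamma_i}\succeq0\quad\text{for all } i\in[l].
\]
In the variables $\mu(\chi)$, $\chi\ne1$, this is a block-diagonal matrix inequality of order at most $qW$. The set is bounded because the diagonal entries equal $1$. It is strictly feasible because the zero point gives the identity matrix. If $\Gamma_i$ is a group, its block is diagonalized by a fixed Hadamard matrix, so linear certificates give a polyhedral set. Every $\mu\in\cC$ is non-negative on the certified functions and on all their translates.

Map $\mu$ to the vector $y=\pi(\mu)$ with coordinates
\[
y_0=1,\qquad y_{s,a,\chi}=\mu\big(\ind{x^s=a}\chi\big)\quad(s\in[T],\ a\in[q],\ \chi\in\Lambda_s),
\]
and let $\cP=\pi(\cC)$. Let $g_0$ select $y_0$. Let $g_s^\omega$ have the entry $\hat\beta_{s-1}(\chi)\chi(\omega)$ at $(s,\omega_s,\chi)$ and zeros elsewhere. Then
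\[
\ip{g_s^\omega}{y}=\mu\big(f_s(\cdot+\omega)\big).
\]
Property (P1) holds by Parseval's identity and because the characters in $\Lambda_s$ involve only the first $s-1$ letters. For (P2), let $\mu$ be evaluation at $\omega$. Property (P3) follows from the certificates for $f_s$ and $f_{s-1}+\eta-f_s$. For (P4), we have $|y_{s,a,\chi}|\le\mu(\ind{x^s=a})$, and these bounds sum to $1$ over $a$.

Finally, $\log W$ is $O(\log(Nb))$, or $O(\log^2(Nb))$ in the polyhedral case. So $b=\lceil C_1\log_2N\rceil$, respectively $b=\lceil C_1\log_2^2N\rceil$, gives $q\ge(NW)^{C_0}$ for a large enough constant $C_1$.
\end{proof}

We will use (P3) through the following observation. If $z_0=1$ and $0\le z_s\le z_{s-1}+1/T$ for all $s\in[T]$, then
\begin{equation}\label{eq:tv}
\sum_{s=1}^T|z_{s-1}-z_s|=z_0-z_T+2\sum_{s=1}^T\max\{z_s-z_{s-1},0\}\le3 .
\end{equation}
The hypothesis is preserved by averaging such sequences and by replacing $z_T$ with $0$.

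\section{Lower bounds for SCPs}\label{sec:lower}

Both lower bounds use a pair of maps of the form
\begin{equation}\label{eq:chain}
S_1y=\sum_{s=1}^T\ip{\ell_{s-1}-\ell_s}{y}\,u_s,\qquad S_0y=S_1y+\ip{\ell_T}{y}\,u_T,
\end{equation}
where $\ell_0$ is known and $\ip{\ell_0}{y}=1$ on the easy set. Thus $S_0$ is $S_1$ with $\ell_T$ replaced by zero. In $S_1y$, the coefficients of the $u_s$ can all be made small. In $S_0y$, they sum to $1$.

Throughout this section $T=\kappa L$, for integers $\kappa\ge1$ and $L\ge2$, and
\[
Q=BT,\qquad \zeta=\frac1{10\sqrt L}.
\]
Consider a linear map $S$ into $\cJ$ with $\|Sy\|_\infty\le4.9$ on the easy set. Call it \emph{positive} if $\|Sy\|_\infty\le\zeta$ at some point of the set, and \emph{negative} if $\lambda_{\min}(Sy)\le-3\zeta$ at every point. The map $Ay=\frac15(Sy+\zeta\ip{\ell_0}{y}e)$ satisfies $\|Ay\|_\infty\le1$ on the set. It has $\val(A)\ge0$ if $S$ is positive, and $\val(A)\le-1/(25\sqrt L)$ if $S$ is negative. Consequently, for $0<\delta\le1/40$ and
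\begin{equation}\label{eq:L}
L=\lfloor(26\delta)^{-2}\rfloor\ge2,
\end{equation}
an algorithm for $\GAP(\delta)$ distinguishes positive from negative maps with the same queries.

\subsection{Deterministic algorithms}\label{sec:det}

The factor $\log r$ comes from the following matrix.

\begin{lemma}\label{lem:sign}
There is a matrix $\Xi\in\{\pm1\}^{r_0\times T}$ with $r_0\le2^\kappa(2L)^4$ such that $\min_j(\Xi x)_j\le-\|x\|_1/\sqrt{3L}$ for all $x\in\R^T$.
\end{lemma}

\begin{proof}
Let $h$ be uniform in a $4$-wise independent family of at most $(2L)^4$ vectors in $\{\pm1\}^L$. Such a family is obtained from the polynomials of degree at most three over the field of order $2^{\lceil\log_2L\rceil}$. For $w\in\R^L$ we have $\E\ip hw^2=\|w\|_2^2$ and $\E\ip hw^4\le3\|w\|_2^4$. H\"older's inequality gives $\E|\ip hw|\ge\|w\|_2/\sqrt3\ge\|w\|_1/\sqrt{3L}$.

Let the rows of $\Xi$ be all vectors $(\pm h,\dots,\pm h)$, with $\kappa$ freely chosen signs. Split $x$ into pieces $w_1,\dots,w_\kappa\in\R^L$. Some $h$ has $\sum_i|\ip h{w_i}|\ge\|x\|_1/\sqrt{3L}$, and we choose the signs that make every term non-positive.
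\end{proof}

\begin{theorem}\label{thm:det}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/40$ and $B\ge1$, let $\cK$ be any symmetric cone of rank $r\ge(B/\delta)^C$, and put $N=B\delta^{-2}\log_2r$. There is an easy set of size $N^{O(1)}$ over which every deterministic algorithm for $\GAP(\delta)$ with $B$ queries per round needs $\Omega(\log r/\delta^2)$ rounds. The same holds for a polyhedral easy set of size $N^{O(\log N)}$.
\end{theorem}

\begin{proof}
Take $L$ from~\eqref{eq:L} and $\kappa=\lfloor\frac12\log_2r\rfloor$. We show that $T=\kappa L$ rounds do not suffice. Take $\cP$ from Proposition~\ref{prop:set}. Since $L,T,Q\le N$, a large enough $C_0$ ensures
\begin{equation}\label{eq:qdet}
W\sqrt{Q/q}\le\zeta/(2T).
\end{equation}
We have $(QT+1)r_0\le32BL^6\sqrt r\log_2^2r$, which is at most $r$ if $C$ is large. So we can label distinct elements of a Jordan frame as $e_{ij}$, with $i\in[QT+1]$ and $j\in[r_0]$. For $\theta\in[-1,1]^{QT+1}$, put
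\[
u_s(\theta)=\sum_{i,j}\theta_i\,\Xi_{js}\,e_{ij}.
\]
Set $\ell_0=g_0$, and answer the algorithm as follows.

\begin{center}
\fbox{\begin{minipage}{.93\linewidth}
{\bf The adversary, after seeing the queries of round $t\in[T]$}
\begin{itemize}
\item Let $\Pi_t$ project onto the span of all right queries of rounds $1,\dots,t$. Choose $\omega_t$ with $\|\Pi_tg_t^\omega\|_2^2\le Q/q$, and set $\ell_t=g_t^\omega-\Pi_tg_t^\omega$.
\item Let $\theta^t$ be a vertex of the polytope of all $\theta\in[-1,1]^{QT+1}$ with $u_t(\theta)\bullet p=0$ for every left query $p$ of rounds $1,\dots,t$. Set $u_t=u_t(\theta^t)$.
\item Answer according to the map $y\mapsto\sum_{s\le t}\ip{\ell_{s-1}-\ell_s}{y}u_s$.
\end{itemize}
\end{minipage}}
\end{center}

The first step is possible because, by (P1), the $q$ candidates for $g_t^\omega$ are orthogonal and have norm at most $1$. Their squared projections therefore sum to at most $Q$. The second step is possible because the polytope contains $0$.

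Define $S_0$ and $S_1$ by~\eqref{eq:chain}. For $s\ge t$, the vector $\ell_s$ is orthogonal to the right queries of round $t$, and $u_s$ is orthogonal to its left queries. Hence both maps agree with all answers given. It remains to show that $S_1$ is positive and $S_0$ is negative.

A vertex $\theta^s$ has at most $Q$ coordinates outside $\{\pm1\}$, since the cube is cut by at most $Q$ equations. So some index $i$ has $\theta^s_i\in\{\pm1\}$ for all $s\in[T]$. Applying Lemma~\ref{lem:sign} to $(\theta_i^sx_s)_s$ gives the second of the following bounds, and the first is immediate:
\begin{equation}\label{eq:u}
\Big\|\sum_sx_su_s\Big\|_\infty\le\|x\|_1,\qquad
\lambda_{\min}\Big(\sum_sx_su_s\Big)\le-\frac{\|x\|_1}{\sqrt{3L}}\qquad(x\in\R^T).
\end{equation}
By (P4) and~\eqref{eq:qdet}, we have $|\ip{\ell_s-g_s^\omega}{y}|\le\zeta/(2T)$ on $\cP$. Let $x$ be the coefficient vector of $S_0y$ or of $S_1y$, for $y\in\cP$. By (P3) and~\eqref{eq:tv}, $\|x\|_1\le3+\zeta$. For $S_1y^\omega$, (P2) gives $\|x\|_1\le\zeta$. For $S_0y$, we have $\|x\|_1\ge\sum_sx_s=1$. Since $1/\sqrt{3L}\ge3\zeta$, the claim follows from~\eqref{eq:u}.
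\end{proof}

\subsection{Randomized algorithms}\label{sec:rand}

The maps above give no bound against randomized algorithms. One random left query returns a combination of all the $\ell_s$, which are concentrated on different blocks, and so exposes the whole word. We prevent this in two ways. First, we average many independent chains, so that each contributes little to an answer. Second, we add a Gaussian matrix. By (P4), the noise can be negligible on the easy set while still covering each individual chain.

Split the coordinates of $\R^{\kappa M}$ into $\kappa$ \emph{groups} of size $M$. For $v=(v^1,\dots,v^\kappa)$, write $\|v\|_{2,1}=\sum_i\|v^i\|_2$. Consider a matrix $X$ with $\kappa M$ rows and $\|Xy\|_{2,1}\le4.9$ on the easy set. In analogy with the above, call $X$ \emph{positive} if the minimum of $\|Xy\|_{2,1}$ over the set is at most $\zeta$, and \emph{negative} if it is at least $3\zeta$.

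\begin{proposition}\label{prop:mask}
Let $N\ge BT$. There are an integer $M$ and an easy set over which no randomized algorithm with $T$ rounds of $B$ queries distinguishes positive from negative matrices. The number $M$ and the size and ambient dimension of the set are $N^{O(1)}$. Alternatively, the set can be taken polyhedral, with these three quantities $N^{O(\log N)}$.
\end{proposition}

\begin{proof}
Take $\cP$ from Proposition~\ref{prop:set}. The easy set is the product $\cP^k$, and the parameters are
\[
k=\Big\lceil\frac{64QT\kappa^2W^2}{\zeta^2}\Big\rceil,\qquad M=\lceil4k\ln(2m)\rceil,\qquad \sigma=\frac{\zeta}{2\kappa W\sqrt{kM}} .
\]
The numbers $k$, $M$ and $1/\sigma$ are bounded by a polynomial in $NW\log q$ that does not depend on $C_0$. So, for a large enough $C_0$,
\begin{equation}\label{eq:qrand}
\frac{2k}{q}\le10^{-4},\qquad \frac{5QT^2}{2\sigma^2q^{1/4}}\le10^{-4}.
\end{equation}
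Draw independent uniform words $\omega^1,\dots,\omega^k\in[q]^T$, and put
\[
\ell_s=\frac1k\big(g_s^{\omega^1},\dots,g_s^{\omega^k}\big).
\]
Independently, draw each $u_s$ from $\mathcal N(0,I/M)$ on group $\lceil s/L\rceil$, with zeros in the other groups. Define $S_0,S_1$ by~\eqref{eq:chain}, and let $X_i=S_i+\sigma G$ with an independent standard Gaussian matrix $G$. We write $\omega_{<t}$ for the first $t-1$ letters of all $k$ words.

\medskip\noindent\emph{Step 1: the promise holds with probability at least $0.99$.}
By (P4), $\cP^k$ lies in a product of $k$ cross-polytopes. This product has $(2m)^k$ vertices, each of Euclidean norm $W\sqrt k$. By a union bound, two events hold except with probability
\[
\kappa\big((2m)^k\exp(-M/2)+2\exp(-M/32)\big)<0.01 .
\]
First, $\|\sigma Gy\|_{2,1}\le2\kappa\sigma W\sqrt{kM}=\zeta$ on $\cP^k$. Second, in each group the $L$ vectors $u_s$ form a matrix with singular values in $[\frac12,\frac32]$. The latter implies
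\[
5\zeta\|x\|_1=\frac{\|x\|_1}{2\sqrt L}\le\Big\|\sum_sx_su_s\Big\|_{2,1}\le\frac32\|x\|_1\qquad(x\in\R^T).
\]
By~\eqref{eq:tv}, $\|X_iy\|_{2,1}\le4.5+\zeta$ on $\cP^k$. The map $S_1$ vanishes at $(y^{\omega^1},\dots,y^{\omega^k})$, so $X_1$ is positive. The coefficients of $S_0y$ sum to $1$, so $\|X_0y\|_{2,1}\ge4\zeta$ on $\cP^k$, and $X_0$ is negative.

It now suffices to show that the acceptance probabilities of any algorithm on $X_0$ and $X_1$ differ by at most $0.03$.

\medskip\noindent\emph{Step 2: noisy and censored experiments.}
Split every left query into its $\kappa$ components. After Gram--Schmidt and padding, each round has exactly $B$ right queries and exactly $B$ left queries in each group, and all queries on each side are orthonormal. These changes only help the algorithm. By Lemma~\ref{lem:noisy}, we may pass to the \emph{noisy experiment} $i\in\{0,1\}$, whose answers are $S_iy+\sigma\xi$ and $S_i^Tp+\sigma\xi$.

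Put $u_0=u_{T+1}=0$ and $d_s=u_{s+1}-u_s$. Then
\[
S_i=\sum_{s=0}^{T-1+i}d_s\ell_s^T .
\]
The \emph{censored experiment} $i$ differs in one respect: a right query $y$ of round $t$ is answered by $\sum_{s<t}d_s\ip{\ell_s}{y}+\sigma\xi$. Left queries are answered as before.

In the censored experiment, the answers before round $s$ depend on $u_s$ only through its inner products with the left queries. Index the left queries by $\tau$, and let $t(\tau)$ be the round of $p_\tau$. Coordinates of an isotropic Gaussian vector along adaptively chosen orthonormal directions are independent Gaussians. We can therefore generate the same joint law of the words, the $u_s$ and the transcript in the following way.

In advance, draw numbers $\phi_{s\tau}$ for all pairs with $t(\tau)\le s\le T$. They are independent $\mathcal N(0,1/M)$ variables when $\tau$ belongs to the group of $u_s$, and zero otherwise. Put $\phi_{T+1,\tau}=0$. Also in advance, form
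\[
Z_\tau=\sum_{s=t(\tau)}^{T-1+i}(\phi_{s+1,\tau}-\phi_{s\tau})\,\ell_s+\sigma\xi_\tau .
\]
Once the queries of round $t$ are submitted, let $u_t$ be $\sum_{t(\tau)\le t}\phi_{t\tau}p_\tau$ plus the component orthogonal to these $p_\tau$ of a fresh $\mathcal N(0,I/M)$ vector in its group. Answer a left query $p_\tau$ of this round by $\sum_{s<t}\ip{d_s}{p_\tau}\ell_s+Z_\tau$. This description shows the following.
\begin{quote}
$(*)$ The transcript of the first $t$ rounds is a function of $\phi$, $Z$, $\omega_{<t}$ and auxiliary randomness. The function is the same for $i=0$ and $i=1$. The auxiliary randomness is independent of $\phi$, $Z$ and the words.
\end{quote}

Let $Z^j$ collect the coordinates of all the $Z_\tau$ that belong to the $j$-th copy of $\cP$. Given $\phi$, the pairs $(\omega^j,Z^j)$, $j\in[k]$, are independent. Given also $\omega^j$, the vector $Z^j$ has law $\mathcal N(\nu,\sigma^2I)$ for some $\nu$. By (P1),
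\[
\frac{\|\nu\|_2^2}{\sigma^2}\le Y,\qquad\text{where }\ Y=\frac{4\|\phi\|_2^2}{k^2\sigma^2}\le\frac{M\|\phi\|_2^2}{4QT}.
\]
Here $M\|\phi\|_2^2$ is a chi-squared variable with at most $QT$ degrees of freedom. Hence
\begin{equation}\label{eq:mgf}
\E\exp(Y)\le\Big(1-\frac1{2QT}\Big)^{-QT/2}\le2 .
\end{equation}

\medskip\noindent\emph{Step 3: the two censored experiments are close.}
Condition on $\phi$ and $\omega_{<T}$. For $i=0$, the vector $Z^j$ is Gaussian. For $i=1$, its law is a uniform mixture of $q$ translates of that Gaussian, one for each value of $\omega^j_T$. By (P1), the translation vectors are orthogonal and have squared norm at most $\sigma^2Y$. By~\eqref{eq:lr}, the chi-squared divergence of the mixture from the Gaussian is at most $\exp(Y)/q$, and so is the KL divergence.

Sum over $j$ and use~\eqref{eq:mgf}. The two laws of $(\phi,\omega_{<T},Z)$ have KL divergence at most $2k/q$. By $(*)$, \eqref{eq:qrand} and Pinsker's inequality, the two censored transcripts are within total variation distance $0.01$.

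\medskip\noindent\emph{Step 4: censoring changes little.}
Fix $i$ and work in the censored experiment. Let $y$ be a right query of round $t$, and let $t\le s\le T$. Let $w_j\in[0,1]$ be the squared norm of $y$ on block $(s,\omega_s^j)$ of copy $j$.

Consider the reference law in which $Z^j$ is replaced by independent $\mathcal N(0,\sigma^2I)$ noise, and $y$ is computed by the function in $(*)$. Under this law, $y$ is independent of $\omega^j_s$, so $\E_{\rm ref}\,w_j^2\le\E_{\rm ref}\,w_j\le1/q$. By~\eqref{eq:lr} and~\eqref{eq:mgf}, the density of the true law with respect to the reference law has second moment at most $2$. The Cauchy--Schwarz inequality gives $\E w_j\le\sqrt{2/q}$.

By (P1), $\ip{\ell_s}{y}^2\le\frac1k\sum_jw_j\le1$, and hence $\E\ip{\ell_s}{y}^4\le\sqrt{2/q}$. Since $d_s$ is a centered Gaussian vector, $\E\|d_s\|_2^4\le3(\E\|d_s\|_2^2)^2\le12$. Two more applications of Cauchy--Schwarz bound the omitted part of the answer:
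\[
\E\Big\|\sum_{s=t}^{T-1+i}d_s\ip{\ell_s}{y}\Big\|_2^2\le T^2\sqrt{12}\,(2/q)^{1/4}\le5T^2q^{-1/4}.
\]
Apply the chain rule for KL divergence, conditionally on the words and the $u_s$. Only the $Q$ right answers contribute. So the divergence of the censored transcript from the noisy one is at most $5QT^2q^{-1/4}/(2\sigma^2)$. By~\eqref{eq:qrand}, they are within total variation distance $0.01$.

Steps 3 and 4 place the two noisy transcripts within distance $0.03$, as required.
\end{proof}

\begin{theorem}\label{thm:rand}
There is an absolute constant $C$ such that the following hold for all $0<\delta\le1/40$ and $B\ge1$, and all randomized algorithms for $\GAP(\delta)$ with $B$ queries per round.
\begin{enumerate}
\item[(a)] Let $N=B\delta^{-2}$. There are a second-order cone $\cK$ of dimension $N^{O(1)}$ and an easy set of size $N^{O(1)}$ for which $\Omega(1/\delta^2)$ rounds are needed. The easy set can be taken polyhedral if both bounds are relaxed to $N^{O(\log N)}$.
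\item[(b)] Let $\cK$ be the real PSD cone of order $r\ge(B/\delta)^C$, and let $N=B\delta^{-2}\log_2r$. There is an easy set of size $N^{O(1)}$ for which $\Omega\big(\frac{\log r}{\delta^2\log N}\big)$ rounds are needed.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L$ from~\eqref{eq:L} and apply Proposition~\ref{prop:mask}. It suffices to find a linear map $\Phi:\R^{\kappa M}\to\cJ$ such that the extreme eigenvalues of $\Phi v$ are $\pm\|v\|_{2,1}$. Then $\Phi X$ is positive or negative whenever $X$ is, and a query to $\Phi X$ costs one query to $X$.

For (a), take $\kappa=1$ and $\Phi v=(\sqrt2\,v;0)$. For (b), take
\[
\Phi v=\sum_{i=1}^\kappa I^{\otimes(i-1)}\otimes\begin{pmatrix}0&(v^i)^T\\ v^i&0\end{pmatrix}\otimes I^{\otimes(\kappa-i)} .
\]
The extreme eigenvalues of the summands add, and the matrix has order $(M+1)^\kappa$. There is an absolute constant $C_2\ge1$ with $M+1\le N^{C_2}$ for every $\kappa\le\log_2r$. Choose $\kappa=\lfloor\log r/(C_2\log N)\rfloor$, which is at least $1$ if $C$ is large, and pad $\Phi v$ with zeros to order $r$.
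\end{proof}

\medskip\noindent{\bf Remarks on the size of the easy set.}
In Theorems~\ref{thm:det} and~\ref{thm:rand}(a), the size of the easy set must be $\Omega(\delta^{-2}/\log\delta^{-1})$, so a polynomial dependence on $1/\delta$ is unavoidable. This follows from the next bound, which combines known results.

\begin{proposition}\label{prop:upper}
For $r\ge2$ and $0<\delta\le\frac12$, the problem $\GAP(\delta)$ over an easy set of size $r'$ can be solved deterministically with $O\big(\delta^{-1}\sqrt{r'\log r\log(1/\delta)}\big)$ queries.
\end{proposition}

\begin{proof}
We use the guarantee of mirror-prox~\cite{Nem04}. Suppose that the bilinear part of a bi-affine game has norm at most $1$, and that the two domains have $1$-strongly convex regularizers with ranges $\Theta_1$ and $\Theta_2$. Then $O(t)$ products give duality gap $O(\sqrt{\Theta_1\Theta_2}/t)$. We apply this to $A\pi(\mu)\bullet p$, with $p$ in the trace-one slice of $\cK$. On that slice, the negative entropy has range $\ln r$ and is $1$-strongly convex for the trace norm~\cite[Theorem 7]{BLLV}.

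For $\mu$, use the norm with unit ball $(\cC-\cC)/2$, so that the bilinear part has norm at most $1$. The log-determinant barrier is $1$-strongly convex for this norm, because its Dikin ellipsoids lie in $\cC$. Shrink $\cC$ by the factor $1-\delta/8$ about the minimizer of the barrier. This changes the value by at most $\delta/4$. On the shrunken set, the slack matrix dominates $\delta/8$ times the slack at the center, so the barrier has range at most $r'\ln(8/\delta)$. Solving the game to gap $\delta/2$ and making one more right query decides the problem.
\end{proof}

\section{Applications}\label{sec:app}

Both applications use Proposition~\ref{prop:mask} with $\kappa=1$, so that $\|\cdot\|_{2,1}$ is the Euclidean norm and $T=L$.

\subsection{Constrained least squares}

Let $f(y)=\|Xy\|_2^2$, and suppose that $f\le1$ on a compact convex set. The curvature constant of $f$ is then at most $8$. So the Frank--Wolfe method has error at most $16/(t+2)$ after $t$ steps~\cite{Jag}, whatever the set. The lower bound of~\cite{GN} for such affine-invariant rates uses non-quadratic functions. We show that quadratics are already as hard as possible.

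\begin{theorem}\label{thm:ls}
For all integers $t,B\ge1$ there is an easy set $\cP$, of size and ambient dimension $(2Bt)^{O(1)}$, with the following property. Consider any randomized method that knows $\cP$, evaluates $f$ and $\nabla f$ at $B$ points in each of $t$ rounds, and outputs $\hat y\in\cP$. For some $f(y)=\|Xy\|_2^2$ with $f\le1$ on $\cP$, with probability greater than $1/3$,
\[
f(\hat y)-\min_\cP f\ge\frac1{1000\,t}.
\]
\end{theorem}

\begin{proof}
Take the set of Proposition~\ref{prop:mask} with $L=2t+1$, and suppose that some method violates the claim. Given a positive or negative $X$, run it on $f(y)=\|Xy\|_2^2/25$. Each round of evaluations costs two rounds of queries, and one more round gives $X\hat y$. We have $1/(1000t)<8\zeta^2/25$. So if $X$ is positive, then $\|X\hat y\|_2<3\zeta$ with probability at least $2/3$. If $X$ is negative, this never happens. This contradicts Proposition~\ref{prop:mask}.
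\end{proof}

\subsection{Polytope distance}

The margin of a support vector machine is the distance from the origin to a polytope. Its difficulty is measured in~\cite{ZVTL} by $E=D^2/\OPT^2$, where $D$ bounds the norms of the points and $\OPT$ is the distance. Gilbert's algorithm achieves relative error $\eps$ in $O(E/\eps)$ iterations~\cite{GJ}. Faster methods exist when the points are the columns of the queried matrix~\cite{Nes,KOS}. The next theorem shows that none exists in general when the set is given as a linear image $X\cP$ of a known set.

\begin{theorem}\label{thm:pd}
Let $E\ge2$, $0<\eps\le1$ and $B\ge1$, with $E/\eps\ge10^4$, and put $N=BE/\eps$. There is an easy set $\cP$ of size $N^{O(1)}$, and also a polyhedral one of size $N^{O(\log N)}$, with the following property. For a matrix $X$, let $\OPT$ and $D$ be the smallest and largest norms of points of $X\cP$. Any randomized algorithm that outputs a number in $[\OPT,(1+\eps)\OPT]$ with probability at least $2/3$ whenever $D^2\le E\cdot\OPT^2$ needs $\Omega(E/\eps)$ rounds of $B$ queries to $X$.
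\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:mask} with $L=\lfloor(E-1)/(2500\eps)\rfloor\ge2$, and put $h^2=1/(E-1)$. Given a positive or negative matrix $X'$, define $Xy=(X'y/5;\ h\ip{\ell_0}{y})$. Then $D^2\le1+h^2=Eh^2\le E\cdot\OPT^2$.

Let $x=\zeta^2/(25h^2)$, and note that $x\ge\eps$. If $X'$ is positive, then $\OPT^2\le h^2(1+x)$. If $X'$ is negative, then $\OPT^2\ge h^2(1+9x)$. Since
\[
\frac{1+9x}{1+x}\ge\frac{1+9\eps}{1+\eps}>(1+\eps)^2,
\]
the output distinguishes the two cases. So more than $L$ rounds are needed.
\end{proof}

\section{Concluding remark}

Among matrix-vector algorithms, the iteration bound of~\cite{ZVTL} is optimal up to a constant factor. We proved this for deterministic algorithms over all symmetric cones of sufficiently large rank, and for randomized algorithms over a second-order cone of sufficiently large dimension. A faster method of this kind must therefore use special structure, or pay for the size of the easy constraints. Our proofs leave three questions. They do not give polyhedral easy sets of polynomial size. They do not give a randomized bound when $\cK$ is the orthant, and they lose a factor $\log N$ for the PSD cone. Finally, they do not determine whether the dependence on $r'$ in Proposition~\ref{prop:upper} is the best possible.

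\end{document}
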